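# Order-Independent Bounds on the Number of Adaptive Thresholds for Set Membership State Estimation with Simultaneously Quantized Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set membership state estimation is considered for detectable discrete-time linear systems with $p$ outputs, each read through its own threshold quantizer. The thresholds may be nonuniform and may depend arbitrarily on past measurements, but those of a time step are set before any measurement of that step is read. Let $d^*$ be the least positive number of thresholds per output that keeps the feasible state set bounded, starting from a bounded set with nonempty interior. It is shown that
$$\frac{\gamma^*}{8\sqrt p}\le d^*\le 27\sqrt p\,\max\{1,\gamma^*\},$$
where $\gamma^*$ is computed from linear matrix inequalities. The constants do not depend on the system order $n$, and both powers of $p$ are sharp. The lower bound holds for every selection rule, and is obtained by tracking a weighted Dirichlet eigenvalue in place of the volume. It implies that no rule improves by more than a factor $14p\sqrt n$ on the uniform quantizer of Casini, Garulli and Vicino, applied to each output with the exact feasible set. Examples show that the required number of bits can approach $p$ times the data-rate bound.

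## 1 Introduction

A threshold sensor reports only the interval in which the current value of a signal lies. When the plant is unstable, its thresholds have to follow the state, and there have to be enough of them. Their number is therefore one of the first parameters to be fixed in the design of a quantized estimator.

Casini, Garulli and Vicino [1] studied this question in the set membership framework. They spread uniform thresholds over the predicted range of a scalar output, and gave a number of thresholds which guarantees that the feasible state set stays bounded. Their rule can be applied to several outputs, one at a time. They suggested, as a further development, multi-output schemes that make better use of the geometry of the feasible sets.

This paper bounds what any such scheme can achieve when the outputs are quantized simultaneously. In this situation the sensors cannot coordinate within a time step. If their prediction errors are strongly correlated, they spend their thresholds on nearly the same information. The aim is to quantify this loss for systems of arbitrary order.

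### 1.1 Related work

Let $M$ be the product of the moduli of the eigenvalues outside the unit circle. The data-rate theorem states that a bounded estimation error requires at least $M$ symbols per step. Any larger number suffices for an encoder with memory that has access to the state [3–5]. Versions with several sensors are given in [6, 7], and rate bounds for multi-sensor LQG control in [8]. In these works the sensors may store and encode their observations. Set membership estimation with adaptive threshold sensors is treated in [1, 2].

A different line of research replaces each quantizer by a random channel with a limited signal-to-noise ratio. This gives mean-square stabilizability conditions for linear schemes [9–11]. For parallel channels, it is known that sufficient total capacity need not make a linear scheme feasible [12]. The matrix inequalities used below are a condition of this type, and no novelty is claimed for them. What appears to be new is that they also constrain all adaptive threshold rules, up to a factor independent of the system order.

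The lower bound uses the log-concavity theorem of Brascamp and Lieb [13], the infimal convolution of eigenfunctions as employed by Colesanti [14], and the IMS localization formula [15]. The closest precedent for the method is the work of Guo, Fang and Lu on vector balancing [16]. They propagate a density with small directional derivatives through a sequence of convex sets, and use eigenvalue convexity to turn an averaged bound into a bound on one section. They build on a Fisher information approach of Smirnov and Vershynin, whose relation to matrix-weighted Dirichlet eigenvalues is described in [17]. The upper bound uses minimum-trace ellipsoidal sums [18] and storage functions [19].

### 1.2 Paper contribution

For detectable systems whose $p$ outputs are quantized simultaneously, the paper provides:

i) a computable condition under which every threshold selection rule lets the feasible state set grow exponentially, even without disturbances;

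ii) an explicit nonuniform rule, based on ellipsoids, whose number of thresholds per output is within a factor $216p$ of the minimum, for every system order;

iii) a proof that the rule of [1], applied to each output with the exact feasible set, is within a factor $14p\sqrt n$ of the minimum;

iv) examples showing that the powers of $p$ in the two bounds on $d^*$ are sharp, and that the data-rate bound can be missed by an arbitrarily large factor with two outputs.

Section 2 collects the geometric tools and Section 3 states the problem. The lower bound is derived in Section 4. Sections 5 and 6 deal with the ellipsoidal and the uniform rule. Examples are given in Section 7 and conclusions in Section 8.

## 2 Definitions and preliminaries

A prime denotes transposition, $\mathbf 1$ is the vector of ones, and $\mathcal B_\infty$ is the unit ball of the infinity norm. We write $\|\cdot\|$ for the Euclidean, operator or $L^2$ norm, and $\|x\|_P^2=x'Px$. The radius $\mathrm{rad}(K)$ is that of the smallest Euclidean ball containing $K$. Sums of sets are Minkowski sums.

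For $\Sigma\succeq0$, an *ellipsoid* is the set $\mathcal E(c,\Sigma)=\{c+\Sigma^{1/2}\xi:\|\xi\|\le1\}$. Segments are included. Given $P\succ0$, its *size* is $\phi=\sqrt{\mathrm{tr}(P\Sigma)}$. For ellipsoids of sizes $\phi_j$, the Cauchy–Schwarz inequality applied to support functions gives [18]
$$\sum_j\mathcal E(c_j,\Sigma_j)\subseteq\mathcal E\Big(\sum_jc_j,\ \Big(\sum_j\phi_j\Big)\sum_{j:\phi_j>0}\frac{\Sigma_j}{\phi_j}\Big).\tag{1}$$
The right-hand side has size $\sum_j\phi_j$.

A *convex domain* is a nonempty, bounded, open, convex set. For a convex domain $K$ and a matrix $\Lambda\succeq0$, define
$$E_\Lambda(\psi)=\int\nabla\psi'\Lambda\nabla\psi\,dx,\qquad \lambda(K;\Lambda)=\inf_{0\ne\psi\in H^1_0(K)}\frac{E_\Lambda(\psi)}{\|\psi\|^2}.$$
The *Dirichlet eigenvalue* $\lambda(K;\Lambda)$ is invariant under translations and does not increase when $K$ grows. For nonsingular $T$ and $t>0$,
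$$\lambda(TK;T\Lambda T')=\lambda(K;\Lambda),\qquad\lambda(K;t\Lambda)=t\,\lambda(K;\Lambda).\tag{2}$$
If $\Lambda\succ0$, the one-dimensional Poincaré inequality gives
$$\lambda(K;\Lambda)\ge\frac{\pi^2}{4\|\Lambda^{-1}\|\,\mathrm{rad}(K)^2}.\tag{3}$$

For $\Lambda\succ0$, the infimum is attained by a *ground state* $\psi$ with $\|\psi\|=1$. This function is smooth and positive in $K$, continuous on $\overline K$, zero on $\partial K$, and satisfies
$$-\mathrm{tr}(\Lambda\nabla^2\psi)=\lambda(K;\Lambda)\psi$$
[20, Ch. 8]. Moreover, $\log\psi$ is concave [13, Th. 6.1]. These facts are stated in the literature for $\Lambda=I$, and the general case follows by a linear change of variables.

The next result is the essential use of convexity in the lower bound.

**Proposition 1.** *Let $K$ be a convex domain, $\Lambda\succ0$, $W\succeq0$, and $f(t)=\lambda(K;\Lambda+tW)$. For every $\theta\in(1/2,1)$,*
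$$f\big(\theta(2\theta-1)\big)\le(1-\theta)f(0)+\theta f(1).\tag{4}$$

**Proof.** See Appendix A. ∎

## 3 Problem formulation

Consider the system
$$x(k+1)=Ax(k)+Gw(k),\qquad z_i(k)=C_ix(k)+v_i(k),\quad i=1,\dots,p,\tag{5}$$
with $x(k)\in\mathbb R^n$ and $w(k)\in\mathbb R^m$. The disturbances satisfy $\|w(k)\|_\infty\le\delta_w$ and $\|v(k)\|_\infty\le\delta_v$, where $\delta_w,\delta_v\ge0$. The rows $C_i$ of $C$ are nonzero. Throughout the paper, $(A,C)$ is detectable, and the set $\Xi(0|-1)$ of initial states is bounded and has nonempty interior.

Sensor $i$ has $d_i\ge1$ thresholds $\tau_{i1}(k)\le\dots\le\tau_{id_i}(k)$ and returns
$$y_i(k)=\#\{j:\tau_{ij}(k)<z_i(k)\}.$$
A *selection rule* assigns all the thresholds of time $k$ as arbitrary functions of $k$ and $y(0),\dots,y(k-1)$. There is no restriction on their spacing or on the computational effort.

Let $\mathcal M(k)$ be the set of states that produce $y(k)$ for some admissible $v(k)$. As in [1], the feasible state sets are
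$$\Xi(k|k)=\Xi(k|k-1)\cap\mathcal M(k),\qquad\Xi(k+1|k)=A\,\Xi(k|k)+\delta_wG\mathcal B_\infty,$$
and $\rho(k)=\mathrm{rad}(\Xi(k|k))$. A rule is *bounding* if $\rho(k)$ is bounded uniformly over time, initial states and disturbances. We denote by $d^*$ the least $d\ge1$ for which a bounding rule exists with $d_1=\dots=d_p=d$.

Given $\mathbf d=(d_1,\dots,d_p)$ and $\gamma>0$, consider the following linear matrix inequalities in $J\succ0$ and $r_1,\dots,r_p>0$:
$$A'JA\prec J+\sum_{i=1}^pr_iC_i'C_i,\qquad r_iC_i'C_i\prec\gamma^2d_i^2J,\quad i=1,\dots,p.\tag{6}$$
Define the *threshold index*
$$\Gamma(\mathbf d)=\inf\{\gamma>0:\ (6)\text{ is feasible}\},\qquad\gamma^*=\Gamma(\mathbf 1).$$
Clearly $\Gamma(d\mathbf 1)=\gamma^*/d$, and the index can be computed by bisection. It is finite. Indeed, detectability gives $J\succ0$ with $A'JA\prec J$ on $\ker C$, so (6) holds for large $r_i$ and then large $\gamma$.

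One may read $J$ as the information matrix of a linear predictor, and $1/r_i$ as the noise variance of sensor $i$. The second inequality in (6) then limits the signal-to-noise ratio of that sensor.

**Proposition 2.** *Suppose all eigenvalues of $A$ lie outside the unit circle, and let*
$$O(r)=\sum_{k\ge1}(A^{-k})'\Big(\sum_ir_iC_i'C_i\Big)A^{-k}.$$
*For given $r_1,\dots,r_p>0$, system (6) has a solution $J$ if and only if $r_iC_iO(r)^{-1}C_i'<\gamma^2d_i^2$ for all $i$.*

**Proof.** Here detectability implies observability, so $O(r)\succ0$. Iterating the first inequality in (6) gives $J\preceq O(r)$, which proves necessity. For sufficiency, take $J=O(r)-\epsilon\sum_{k\ge1}(A^{-k})'A^{-k}$ with small $\epsilon>0$. Then $A'JA=J+\sum_ir_iC_i'C_i-\epsilon I$. ∎

**Example 1.** Let $n=1$, $A=a\ge p+1$, and $C_i=1$ for all $i$. Proposition 2 gives $\gamma^*=\sqrt{(a^2-1)/p}$. By interleaving their thresholds, the sensors act as one uniform quantizer with $pd$ thresholds. This is bounding when $pd>a-1$ [1, Th. 2]. Hence
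$$d^*\le\frac{a-1}p+1\le\frac{2\gamma^*}{\sqrt p}.\tag{7}$$

## 4 Lower bound for arbitrary selection rules

The thresholds divide the predicted set into cells. The data-rate argument follows the cell of largest volume. However, volume does not record the shape of a cell, and the shape determines how redundant the next measurements are. We follow instead a cell with small Dirichlet eigenvalue. The basic step is a geometric statement which holds in every dimension with the same constant.

**Theorem 1.** *Let $K$ be a convex domain and $\Lambda\succ0$. For $i$ in a set of at most $p$ indices, let $C_i$ be a nonzero row, $\mathcal T_i$ a nonempty set of at most $d_i$ real numbers, and $W_i\succeq0$ a matrix such that*
$$C_iW_iC_i'\ge64\,p\,d_i^2\,C_i\Lambda C_i'.\tag{8}$$
*Let $W\succeq\sum_iW_i$. Then one of the open cells $Q$ into which the hyperplanes $C_ix=\tau$, $\tau\in\mathcal T_i$, divide $K$ satisfies*
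$$\lambda(Q;\Lambda)\le\lambda(K;\Lambda+W).$$

**Proof.** Let $f$ be as in Proposition 1. Let $\psi$ be the ground state of $K$ for the matrix $\Lambda+\frac38W$, extended by zero.

We first bound the density of $C_ix$ when $x$ has density $\psi^2$. Set $u_i=W_iC_i'/(C_iW_iC_i')$, so that $C_iu_i=1$. On almost every line $s\mapsto x+su_i$, the maximum of $\psi^2$ is at most half its total variation, namely $\int|\psi\,u_i'\nabla\psi|\,ds$. Integrating over these lines shows that the density of $C_ix$ is at most
$$\int|\psi\,u_i'\nabla\psi|\,dx\le\|u_i'\nabla\psi\|\le b_i,\qquad b_i:=\sqrt{\frac{E_{W_i}(\psi)}{C_iW_iC_i'}}.\tag{9}$$
Both inequalities follow from Cauchy–Schwarz. In particular, $b_i>0$.

Next, we cut $\psi$ off near the hyperplanes. Define
$$\Delta_i=\frac1{4pd_ib_i},\qquad\chi(x)=\frac\pi2\min\Big\{1,\ \min_i\frac{\mathrm{dist}(C_ix,\mathcal T_i)}{\Delta_i}\Big\}.$$
By (9),
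$$\epsilon:=\|\psi\cos\chi\|^2\le\sum_id_ib_i\int_{-\Delta_i}^{\Delta_i}\cos^2\frac{\pi s}{2\Delta_i}\,ds=\sum_id_ib_i\Delta_i\le\frac14.$$
Almost everywhere, $\nabla\chi$ is either zero or equal to $\pm\pi C_i'/(2\Delta_i)$ for an index with $\mathrm{dist}(C_ix,\mathcal T_i)<\Delta_i$. Therefore (8) and (9) give
$$
\begin{aligned}
\int\psi^2\,\nabla\chi'\Lambda\nabla\chi
&\le\sum_i\frac{\pi^2C_i\Lambda C_i'}{4\Delta_i^2}\,2d_ib_i\Delta_i
=2\pi^2p\sum_id_i^2b_i^2\,C_i\Lambda C_i'\\
&\le\frac{\pi^2}{32}\sum_iE_{W_i}(\psi)\le\frac38E_W(\psi).
\end{aligned}
$$
Expanding the gradients and then using (4) with $\theta=3/4$, one obtains
$$
\begin{aligned}
E_\Lambda(\psi\sin\chi)+E_\Lambda(\psi\cos\chi)&=E_\Lambda(\psi)+\int\psi^2\,\nabla\chi'\Lambda\nabla\chi\\
&\le f(3/8)\le\tfrac14f(0)+\tfrac34f(1).
\end{aligned}\tag{10}
$$

Let $\lambda_*$ be the minimum of $\lambda(Q;\Lambda)$ over the cells. Since they are subsets of $K$, one has $\lambda_*\ge f(0)$. The function $\psi\sin\chi$ belongs to $H^1$, is continuous, and vanishes on the boundary of every cell $Q$. Its restriction to $Q$ is thus in $H_0^1(Q)$. Also, $\psi\cos\chi\in H_0^1(K)$. The left-hand side of (10) is consequently at least
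$$(1-\epsilon)\lambda_*+\epsilon f(0)\ge\tfrac34\lambda_*+\tfrac14f(0).$$
Hence $\lambda_*\le f(1)$. ∎

By (2), the system dynamics acts on the weight as $\Lambda\mapsto A\Lambda A'$. Theorem 1 can therefore be iterated whenever $A\Lambda A'-\Lambda$ is large enough to supply the matrices $W_i$. This requirement is the semidefinite alternative to (6), which leads to the main result.

**Theorem 2.** *If $\Gamma(\mathbf d)>8\sqrt p$, no selection rule is bounding. More precisely, there exist $c>0$ and $\mu>1$ with the following property. For every rule there is an initial state such that, along the trajectory with $w\equiv0$ and $v\equiv0$,*
$$\rho(k)\ge c\,\mu^k\qquad\text{for all }k\ge0.$$
*This holds even if $\delta_w=\delta_v=0$.*

**Proof.** See Appendix B. ∎

**Remark 1.** For $p=1$ and $A$ as in Proposition 2, taking determinants in $A'O(1)A=O(1)+C'C$ gives $1+(\gamma^*)^2=M^2$. The necessary number of thresholds is then already given by the data-rate bound. The new information concerns $p\ge2$, where the index depends on the output directions.

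**Remark 2.** Simultaneity is necessary. If the sensors of Example 1 are polled in turn, and each is retuned after the previous one has answered, they act as one quantizer with $(d+1)^p$ cells. Theorem 2 does not cover such protocols. It does cover estimators that process simultaneously acquired measurements one after another.

## 5 Threshold selection based on ellipsoidal approximations

We now construct a bounding rule under the conditions
$$\Gamma(\mathbf d)<\frac1{26\sqrt p},\qquad d_i\ge26\sqrt p,\quad i=1,\dots,p.\tag{11}$$
Set $s_i=d_i^2/(26^2p)\ge1$. Take a solution of (6) with $\gamma=1/(26\sqrt p)$, and change the units of the outputs so that $r_i=1$. Then
$$A'JA\prec J+C'C,\qquad C_iJ^{-1}C_i'\le s_i.\tag{12}$$
Let $\delta>0$ be a common bound on $\|w(k)\|_\infty$ and $\|v(k)\|_\infty$ in these units. The following result supplies the parameters of the rule.

**Proposition 3.** *If (12) holds with all $s_i\ge1$, there exist $\mu>1$, $P\succ0$, a matrix $L$ with columns $L_1,\dots,L_p$, and numbers $q_i>0$ such that, for all $x$ and $u$,*
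$$\|(\mu A-LC)x+Lu\|_P^2\le\|x\|_P^2-\sum_iq_i(C_ix)^2+13\|u\|^2,\tag{13}$$
*and*
$$\|L_i\|_P^2\le4q_is_i,\qquad q_is_i\ge\frac1{2p}.\tag{14}$$

**Proof.** See Appendix C. ∎

Sizes of ellipsoids are measured with this matrix $P$. Fix
$$\eta=\min\Big\{1,\frac{\mu-1}3\Big\},\qquad R=\delta\max\Big\{\sqrt m\,\|G\|,\ \frac1{\eta\min_i\|C_i\|}\Big\}.$$
The rule propagates an ellipsoid $\mathcal E(c,\Sigma)\supseteq\Xi(k|k-1)$ with $\Sigma\succeq R^2I$, starting from any such ellipsoid at $k=0$. Denote its size by $\phi$, and set
$$\sigma_i=\sqrt{C_i\Sigma C_i'},\qquad\beta=\frac{\sum_iq_i\sigma_i^2}{\phi^2},\qquad\alpha_i=\frac\pi{d_i+1}.$$
The thresholds are
$$\tau_{ij}=C_ic+\sigma_i\sqrt\beta\;t_{ij},\qquad t_{ij}=\tan\Big(j\alpha_i-\frac\pi2\Big),\quad j=1,\dots,d_i.\tag{15}$$
They are dense near the predicted output and sparse away from it. A measurement far from the center is coarse, but it removes a large part of the ellipsoid.

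The measurement $y_i(k)$ identifies one of the $d_i+1$ intervals determined by $t_{i1},\dots,t_{id_i}$. Among the $p$ intervals so identified, let that of output $i_*$ be the farthest from zero, at distance $t_*$. Let $\varepsilon=\pm1$ indicate the side on which it lies, with either sign allowed if $t_*=0$. Let $\mathcal S=\{i:y_i(k)\in\{0,d_i\}\}$ be the set of saturated sensors. Define
$$h=\max\{0,\ t_*\sqrt\beta-\eta\},\qquad\tilde c=c+\varepsilon h\,\frac{\Sigma C_{i_*}'}{\sigma_{i_*}},\qquad B=\mu A-\sum_{i\notin\mathcal S}L_iC_i,$$
and $I_i=[\tau_{i,y_i}-\delta,\ \tau_{i,y_i+1}+\delta]$ for $i\notin\mathcal S$. The next ellipsoid is obtained by applying (1) to
$$\mu^{-1}B\,\mathcal E\big(\tilde c,(1-h^2)\Sigma\big)+\sum_{i\notin\mathcal S}\mu^{-1}L_iI_i+\mathcal E(0,R^2I).\tag{16}$$

**Theorem 3.** *If (11) holds, the rule (15)–(16) is bounding. For all admissible initial states and disturbances,*
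$$\rho(k)\le c_1\Big(\frac{1+\mu}{2\mu}\Big)^k+c_2\delta,$$
*where $c_1,c_2$ are constants and $c_2$ depends neither on $\delta$ nor on the initial set.*

**Proof.** See Appendix D. ∎

**Corollary 1.** *For every detectable system (5), and every bounded initial set with nonempty interior,*
$$\frac{\gamma^*}{8\sqrt p}\le d^*\le27\sqrt p\,\max\{1,\gamma^*\}.\tag{17}$$

**Proof.** Use $\Gamma(d\mathbf 1)=\gamma^*/d$. The lower bound is Theorem 2. The upper bound follows from Theorem 3 with $d=\lfloor26\sqrt p\max\{1,\gamma^*\}\rfloor+1$. ∎

Since $d^*\ge1$, the number of thresholds used in this proof is at most $216p\,d^*$.

## 6 Comparison with uniform quantizers

Let $\bar l_i$ and $\bar r_i$ be the infimum and the supremum of $C_ix$ over $\Xi(k|k-1)$. The rule of [1, Sec. 5], applied to each output with $d$ thresholds, is
$$\tau_{ij}=\frac{\bar l_i+\bar r_i}2+\Big(j-\frac{d+1}2\Big)\frac{\max\{0,\ \bar r_i-\bar l_i-2\delta_v\}}{d+1}.\tag{18}$$
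It ignores the relations between the outputs. The lower bound limits how much can be gained by exploiting them.

**Theorem 4.** *The rule (18) is bounding if*
$$(d+1)^2>e\,np\,\big(1+(\gamma^*)^2\big).\tag{19}$$
*In particular, it is bounding whenever $d+1\ge14p\sqrt n\,d^*$.*

**Proof.** See Appendix E. ∎

## 7 Examples

### 7.1 Case study: two outputs at a variable angle

Let $a\ge2$, $0<\theta\le\pi/4$, and
$$A=\begin{bmatrix}0&-a\\a&0\end{bmatrix},\qquad C=\begin{bmatrix}\cos\theta&\sin\theta\\\cos\theta&-\sin\theta\end{bmatrix}.$$
The matrix $C$ is nonsingular, and the system is observable from either output. The data-rate bound reads $d+1\ge a$ for every $\theta$.

The reflection $\mathrm{diag}(1,-1)$ exchanges the outputs and maps $A$ to $-A$. By averaging a solution of (6) with its reflection, one may take $r_1=r_2=1$ when computing $\gamma^*$. Then
$$O(r)=\frac2{a^4-1}\,\mathrm{diag}\big(\cos^2\theta+a^2\sin^2\theta,\ \sin^2\theta+a^2\cos^2\theta\big),$$
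and Proposition 2 gives
$$(\gamma^*)^2=\frac{a^4-1}2\Big(\frac1{1+a^2\tan^2\theta}+\frac1{1+a^2\cot^2\theta}\Big).$$
The second fraction in parentheses is at most the first, and $\gamma^*\ge1$. By Corollary 1, up to universal constant factors,
$$d^*\asymp\min\{a^2,\ a/\theta\}.$$
Thus $d^*$ ranges from order $\sqrt M$ to order $M$, while the eigenvalues and the observable subspaces remain the same.

### 7.2 Many outputs with a dominant common mode

Let $n=p\ge2$, $C=I$, and
$$A=bI+\frac{a-b}p\,\mathbf 1\mathbf 1',\qquad b=8p,\quad a\ge8p^2.\tag{20}$$
Averaging (6) over permutations shows that one may take $r=\mathbf 1$. Then $O(r)^{-1}=A^2-I$, and
$$(\gamma^*)^2=\frac{a^2+(p-1)b^2}p-1\le\frac{2a^2}p.$$

**Proposition 4.** *For system (20), one has $d^*\ge a/48\ge\sqrt p\,\gamma^*/68$.*

**Proof.** Suppose $48d<a$ and fix a rule. Call an axis-parallel box an *$\ell$-box* if all its half-sides belong to $\{\ell/p,\ell\}$ and at least $p/2$ of them equal $\ell$. For some $y(0)$, the set $\Xi(0|0)$ has nonempty interior, so it contains an $\ell$-box for some $\ell>0$. It suffices to show that, if $\Xi(k|k)$ contains an $\ell$-box, then $\Xi(k+1|k+1)$ contains a $2\ell$-box for some $y(k+1)$.

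Let $c$ be the center of the box and $h$ its vector of half-sides. For $|t|\le1/2$, the box contains $c+th+\frac\ell{2p}\mathcal B_\infty$. Since $\|A^{-1}\|_\infty\le2/b$, the predicted set contains $A(c+th)+2\ell\mathcal B_\infty$. Moreover,
$$(Ah)_i\ge(a-b)\ell/2\ge a\ell/4.$$

Draw $t$ uniformly from $[-1/2,1/2]$. Coordinate $i$ of $A(c+th)$ is within distance $s$ of a threshold of sensor $i$ with probability at most $8ds/(a\ell)$. Hence some coordinate is within $2\ell/p$ of one of its thresholds with probability at most $16d/a$. By Markov's inequality, more than $p/2$ coordinates are within $2\ell$ with probability at most $32d/a$.

For some $t$, neither event occurs. A $2\ell$-box centered at $A(c+th)$ then lies in the predicted set and in a single cell. ∎

Example 1 and Proposition 4 show that neither power of $p$ in (17) can be improved. They also give systems with the same $p$ and the same $\gamma^*$ whose values of $d^*$ differ by a factor at least $p/136$.

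For system (20), the strict data-rate inequality already holds when $d+1\ge8p\,a^{1/p}$. As $a\to\infty$ with $p$ fixed, it asks for $(1+o(1))\log_2a$ bits per step in total. With simultaneous threshold sensors of equal size, each of the $p$ sensors needs that many.

## 8 Conclusions

For detectable systems with simultaneously quantized outputs, the least number of adaptive thresholds per output has been determined within a factor $216p$, independently of the system order. The lower bound applies to all selection rules and accounts for the redundancy between outputs, which the data-rate bound does not see. It also shows that the uniform rule of [1] cannot be improved by more than a factor $14p\sqrt n$. This last factor is not claimed to be sharp.

A gap of order $p$ is unavoidable for bounds expressed only through $p$ and $\gamma^*$. Whether another efficiently computable quantity determines $d^*$ within a universal constant is left open.

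## Appendix A. Proof of Proposition 1

Let $e^{-U_0}$ and $e^{-U_1}$ be the ground states of $K$ for $\Lambda$ and $\Lambda+W$. The functions $U_j$ are smooth, convex and bounded below, and their sublevel sets are compact in $K$. They satisfy
$$\mathrm{tr}\big((\Lambda+jW)\nabla^2U_j\big)=f(j)+\nabla U_j'(\Lambda+jW)\nabla U_j,\qquad j=0,1.\tag{21}$$
For $x\in K$, define
$$U(x)=\min\{(1-\theta)U_0(x_0)+\theta U_1(x_1):\ x_0,x_1\in K,\ (1-\theta)x_0+\theta x_1=x\}.$$
The minimum is attained, and $U$ is convex with compact sublevel sets in $K$. As $x$ ranges over a compact subset of $K$, the minimizers stay in a compact subset of $K$. At a minimizing pair, $\nabla U_0(x_0)=\nabla U_1(x_1)=:g$. For small $h_0,h_1$,
$$U\big(x+(1-\theta)h_0+\theta h_1\big)\le(1-\theta)U_0(x_0+h_0)+\theta U_1(x_1+h_1),\tag{22}$$
with equality at $h_0=h_1=0$.

Taking $h_0=h_1=\pm h$ shows that $U(x+h)+U(x-h)-2U(x)=O(\|h\|^2)$, locally uniformly. Since $U$ is convex, its gradient exists and is locally Lipschitz. By (22), $\nabla U(x)=g$.

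At almost every $x$, the Hessian $H=\nabla^2U(x)$ exists. Put $H_j=\nabla^2U_j(x_j)$. The choices $h_0=h_1$ and $h_0=0$ in (22) give, respectively,
$$H\preceq(1-\theta)H_0+\theta H_1,\qquad\theta^2H\preceq\theta H_1.$$
Take the trace of the first inequality against $\Lambda$ and of the second against $W$. With $\bar f=(1-\theta)f(0)+\theta f(1)$, equation (21) yields
$$\mathrm{tr}\big((\Lambda+\theta^2W)H\big)\le\bar f+g'(\Lambda+\theta W)g.$$
Hence $\varphi=e^{-U}$ satisfies, almost everywhere,
$$-\mathrm{tr}\big((\Lambda+\theta^2W)\nabla^2\varphi\big)\le\bar f\varphi+(\theta-\theta^2)\frac{\nabla\varphi'W\nabla\varphi}{\varphi}.$$

For $\epsilon>0$, the function $\varphi_\epsilon=\max\{\varphi-\epsilon,0\}$ is Lipschitz and compactly supported in $K$. Multiply by it and integrate by parts. Since $\varphi_\epsilon\le\varphi$,
$$E_{\Lambda+\theta^2W}(\varphi_\epsilon)\le\bar f\int\varphi\varphi_\epsilon+(\theta-\theta^2)E_W(\varphi_\epsilon).$$
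Therefore $f(2\theta^2-\theta)\|\varphi_\epsilon\|^2\le\bar f\int\varphi\varphi_\epsilon$. Letting $\epsilon\to0$ proves (4). ∎

## Appendix B. Proof of Theorem 2

The proof needs a dual description of the threshold index.

**Lemma 1.** *If $\Gamma(\mathbf d)>8\sqrt p$, there exist $\mu>1$, a nonzero $\Lambda\succeq0$, and $W_1,\dots,W_p\succeq0$ that satisfy (8) and*
$$A\Lambda A'=\mu^4(\Lambda+W),\qquad W=\sum_iW_i.\tag{23}$$
*The range $V$ of $\Lambda$ satisfies $AV=V$ and contains the range of every $W_i$.*

**Proof.** The last assertion follows from any identity of the form (23). Indeed, taking ranges gives $AV=V+\mathrm{ran}\,W$, while $\dim AV\le\dim V$.

Choose $\gamma$ with $8\sqrt p<\gamma<\Gamma(\mathbf d)$. The strict homogeneous system formed by (6), $J\succ0$ and $r_i>0$ is infeasible. Separating a linear subspace from an open cone gives $\Lambda_0,W_i,Y\succeq0$ and $\nu_i\ge0$, not all zero, such that
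$$\mathrm{tr}\,\Lambda_0\Big(J+\sum_ir_iC_i'C_i-A'JA\Big)+\sum_i\mathrm{tr}\,W_i\Big(J-\frac{r_iC_i'C_i}{\gamma^2d_i^2}\Big)+\mathrm{tr}\,YJ+\sum_i\nu_ir_i=0$$
for all symmetric $J$ and all $r$. Equating coefficients,
$$A\Lambda_0A'=\Lambda_0+\sum_iW_i+Y,\qquad C_iW_iC_i'=\gamma^2d_i^2(C_i\Lambda_0C_i'+\nu_i).$$
If $\Lambda_0=0$, all the multipliers vanish. Thus $\Lambda_0\ne0$. After absorbing $Y$ into $W_1$,
$$A\Lambda_0A'=\Lambda_0+W,\qquad C_iW_iC_i'\ge\gamma^2d_i^2\,C_i\Lambda_0C_i'.\tag{24}$$

The range $V_0$ of $\Lambda_0$ satisfies $AV_0=V_0\supseteq\mathrm{ran}\,W$. If $W=0$, then $C$ vanishes on $V_0$ and $|\det A|_{V_0}|=1$, contrary to detectability. Hence $W\ne0$.

Working in $V_0$, where $A$ is invertible, put
$$\Lambda(\mu)=\sum_{k\ge1}\mu^{4k}A^{-k}W(A^{-k})'.$$
Iterating (24) gives $\Lambda(1)\preceq\Lambda_0$. In particular, $A^{-k}W^{1/2}$ tends to zero, and therefore does so exponentially. Thus $\Lambda(\mu)$ is finite, nonzero and continuous for $\mu$ near $1$, and it satisfies (23).

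Each number $C_i\Lambda(\mu)C_i'$ is either identically zero or positive at $\mu=1$. Since $\gamma^2>64p$, inequality (8) follows from (24) when $\mu>1$ is close enough to $1$. ∎

We can now prove the theorem. Identify $V$ with a Euclidean space through an orthonormal basis. On $V$, the matrix $\Lambda$ is positive definite and $A$ is invertible. Choose $\bar x\in\mathbb R^n$ and an open ball $K_0$ of $V$ with $\bar x+K_0\subseteq\Xi(0|-1)$.

Fix a rule. Suppose that $y(0),\dots,y(k-1)$ and a convex domain $K_k\subset V$ have been chosen, with
$$A^k\bar x+K_k\subseteq\Xi(k|k-1).$$
The thresholds of time $k$ are then determined. Rows that vanish on $V$ give constant outputs on this set. Apply Theorem 1 to the other rows, with $\mathcal T_i=\{\tau_{ij}(k)-C_iA^k\bar x\}_j$. It provides a cell $Q_k\subseteq K_k$ with
$$\lambda(Q_k;\Lambda)\le\lambda(K_k;\Lambda+W).$$
When $v(k)=0$, all states in $A^k\bar x+Q_k$ produce the same measurement. Choose it as $y(k)$, so that $A^k\bar x+Q_k\subseteq\Xi(k|k)$.

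Let $\tilde Q_k$ be obtained by shrinking $Q_k$ by the factor $1/\mu$ about one of its points. Set $K_{k+1}=A\tilde Q_k$, which continues the induction. By (2) and (23),
$$\lambda(K_{k+1};\Lambda+W)=\mu^{-4}\lambda(\tilde Q_k;\Lambda)=\mu^{-2}\lambda(Q_k;\Lambda).$$
It follows that $\lambda(Q_k;\Lambda)\le\mu^{-2k}\lambda(K_0;\Lambda+W)$. By (3), $\rho(k)\ge\mathrm{rad}(Q_k)\ge c\mu^k$, with $c>0$ independent of the rule.

Finally, the closure of $A^{-k-1}Q_{k+1}$ is a compact subset of $A^{-k}Q_k$. These sets therefore have a common point $\xi$. The disturbance-free trajectory starting at $\bar x+\xi$ produces the whole measurement sequence. ∎

## Appendix C. Proof of Proposition 3

Put $J_+=J+C'C$ and choose $\mu>1$ with $\mu^2A'JA\prec J_+$. Define
$$L=\mu AJ_+^{-1}C',\qquad F=\mu A-LC=\mu AJ_+^{-1}J.$$
Then
$$FJ^{-1}F'+LL'=\mu^2AJ_+^{-1}A'\prec J^{-1}.$$
Hence $F$ is Schur stable, and the numbers $N_{ij}=\sum_{k\ge0}(C_iF^kL_j)^2$ satisfy $\sum_jN_{ij}\le C_iJ^{-1}C_i'\le s_i$.

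The nonnegative matrix $\Pi=(N_{ij}/s_i)$ has row sums at most one. Set
$$\omega'=\frac1{2p}\mathbf 1'\sum_{k\ge0}(\Pi/2)^k,\qquad q_i=\frac{\omega_i}{s_i}.$$
Then
$$\omega_j\ge\frac1{2p},\qquad\sum_j\omega_j\le1,\qquad\sum_iq_iN_{ij}=2\omega_j-\frac1p.\tag{25}$$

Since $Fx+Lu=\mu AJ_+^{-1}(Jx+C'u)$, completing the square gives, for each $i$,
$$
\begin{aligned}
\|Fx+Lu\|_J^2&\le\|Jx+C'u\|^2_{J_+^{-1}}\\
&=\|x\|_J^2+\|u\|^2-\min_\zeta\big(\|\zeta-x\|_J^2+\|C\zeta-u\|^2\big)\\
&\le\|x\|_J^2+\|u\|^2-\frac{(C_ix-u_i)^2}{1+s_i}.
\end{aligned}\tag{26}
$$
The last step uses $|C_ix-u_i|\le\sqrt{s_i}\,\|\zeta-x\|_J+\|C\zeta-u\|$.

Consider the system $\xi(k+1)=F\xi(k)+Lu(k)$ with $u\in\ell_2$. If $\xi(0)=0$, summing (26) gives $\|C_i\xi\|_{\ell_2}\le(1+\sqrt{1+s_i})\|u\|_{\ell_2}$. Since $s_i\ge1$ and $\sum_i\omega_i\le1$,
$$\sum_iq_i\|C_i\xi\|_{\ell_2}^2\le6\|u\|_{\ell_2}^2.\tag{27}$$

For $\xi(0)=x$, define the storage function
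$$S(x)=\sup_{u\in\ell_2}\Big(\sum_iq_i\|C_i\xi\|_{\ell_2}^2-12\|u\|_{\ell_2}^2\Big).$$
By (27), the expression is strongly concave in $u$, and its maximizer is linear in $x$. Thus $S(x)=x'P_0x$, and the choice $u=0$ shows that $P_0\succeq0$. Splitting $\xi$ into its free and forced responses and using (27) gives
$$S(x)\le2\sum_i\sum_{k\ge0}q_i(C_iF^kx)^2.$$
By (25), $S(L_j)\le4\omega_j-2/p$. Fixing the first input in the supremum gives
$$S(Fx+Lu)\le S(x)-\sum_iq_i(C_ix)^2+12\|u\|^2.$$

Take $P=P_0+J/p\succ0$. The last inequality and (26) prove (13). Moreover, (26) with $x=0$ gives $\|L_j\|_J\le1$, so $\|L_j\|_P^2\le4\omega_j$. Together with (25), this proves (14). ∎

## Appendix D. Proof of Theorem 3

Two properties of the points $t_{ij}$ are needed. Notice that $\alpha_i\sqrt{ps_i}\le\pi/26<1/8$.

**Lemma 2.** *A bounded interval $[t_{ij},t_{i,j+1}]$ at distance $t$ from zero has half-length at most $\alpha_i(1+t^2)$. The two unbounded intervals are at a distance $t$ satisfying $q_it^2\ge26$.*

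**Proof.** An interval with zero in its interior has half-length $\tan(\alpha_i/2)\le\alpha_i$. Up to reflection, any other bounded interval is $[\tan\theta,\tan(\theta+\alpha_i)]$ with $0\le\theta\le\pi/2-2\alpha_i$. In this range,
$$\cos\theta\le\cos(\theta+\alpha_i)+\sin\alpha_i\le2\cos(\theta+\alpha_i).$$
Its length is therefore
$$\frac{\sin\alpha_i}{\cos\theta\cos(\theta+\alpha_i)}\le2\alpha_i(1+\tan^2\theta).$$
For the unbounded intervals, $t=\cot\alpha_i\ge8\cos(1/8)\sqrt{ps_i}$. Hence $t^2\ge52ps_i\ge26/q_i$ by (14). ∎

Assume that $\Xi(k|k-1)\subseteq\mathcal E(c,\Sigma)$ and $\Sigma\succeq R^2I$. Then $\delta/\sigma_i\le\eta$ for all $i$.

We first check that (16) contains $\Xi(k+1|k)$. Write $x\in\Xi(k|k)$ as $c+\Sigma^{1/2}\xi$ with $\|\xi\|\le1$. Let $\nu=\varepsilon\Sigma^{1/2}C_{i_*}'/\sigma_{i_*}$, a unit vector. If $h>0$, the measurement of sensor $i_*$ implies $\nu'\xi\ge h$. In all cases, $h\le1$ and $\|\xi-h\nu\|^2\le1-h^2$. Thus
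$$x\in\mathcal E\big(\tilde c,(1-h^2)\Sigma\big).$$
Furthermore, $C_ix\in I_i$ for $i\notin\mathcal S$, and
$$\mu Ax=Bx+\sum_{i\notin\mathcal S}L_iC_ix.$$
Since $\|Gw\|\le R$, the inclusion follows. The last summand in (16) ensures that the new matrix is again at least $R^2I$.

It remains to bound the sizes. From $t_*\sqrt\beta\le h+\eta$ and $h,\eta\le1$,
$$1-h^2\le1-t_*^2\beta+3\eta.\tag{28}$$
Apply (13) with $u_i=C_ix$ for $i\in\mathcal S$ and $u_i=0$ otherwise. By Lemma 2, $13\le q_it_*^2/2$ for $i\in\mathcal S$. Hence
$$\mathrm{tr}(PB\Sigma B')\le\phi^2-\sum_iq_i\sigma_i^2+13\sum_{i\in\mathcal S}\sigma_i^2\le\phi^2\Big(1-\beta+\frac{t_*^2\beta}2\Big).\tag{29}$$
By (28), (29) and the arithmetic–geometric mean inequality, $B\,\mathcal E(\tilde c,(1-h^2)\Sigma)$ has size at most
$$\phi\Big(1-\frac\beta2-\frac{t_*^2\beta}4+\frac{3\eta}2\Big).\tag{30}$$

Let $\kappa=\sum_i\|L_i\|_P$. By Lemma 2, (14) and Cauchy–Schwarz, the segments $L_iI_i$ have total size at most
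$$
\begin{aligned}
\kappa\delta+(1+t_*^2)\sqrt\beta\sum_i2\alpha_i\sqrt{q_is_i}\,\sigma_i
&\le\kappa\delta+\frac{(1+t_*^2)\sqrt\beta}{4\sqrt p}\sum_i\sqrt{q_i}\,\sigma_i\\
&\le\kappa\delta+\frac{(1+t_*^2)\beta}4\,\phi.
\end{aligned}\tag{31}
$$
The terms in $t_*^2$ cancel when (30) and (31) are added. By (1) and the choice of $\eta$,
$$\phi(k+1)\le\frac{1+\mu}{2\mu}\,\phi(k)+\kappa\delta+R\sqrt{\mathrm{tr}\,P}.$$
Since $R$ is proportional to $\delta$ and $\rho(k)\le\|P^{-1}\|^{1/2}\phi(k)$, the theorem follows. ∎

## Appendix E. Proof of Theorem 4

Under (18), for every measurement, $C_i\Xi(k|k)$ lies in an interval of length at most
$$\frac{\bar r_i-\bar l_i}{d+1}+2\delta_v.\tag{32}$$
This is immediate if $\bar r_i-\bar l_i\le2\delta_v$. Otherwise, let $\Delta_i$ be the threshold spacing. As in [1, Lemma 1], $y_i=j$ implies $\bar l_i+j\Delta_i\le C_ix\le\bar l_i+(j+1)\Delta_i+2\delta_v$.

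Choose $\gamma>\gamma^*$ with $(d+1)^2\ge enp(1+\gamma^2)$. After rescaling the outputs, which changes only the additive constant in (32), there are $J\succ0$ and $\mu_0>1$ such that
$$\mu_0^2A'JA\preceq J+C'C,\qquad C_i'C_i\preceq\gamma^2J.\tag{33}$$

Split the state space into the invariant subspaces $X_s$ and $X_u$, associated with the eigenvalues of modulus less than one and at least one. The $X_s$ components of all feasible states are uniformly bounded. If $X_u=\{0\}$, there is nothing more to prove. Otherwise, restrict $A$, $C$ and $J$ to $X_u$, of dimension $n_u\le n$. For $\mu>1$, set
$$O_\mu=\sum_{k\ge1}\mu^{-2k}(A^{-k})'C'CA^{-k},\qquad Z_\mu=I+CO_\mu^{-1}C'.$$
Iterating (33) gives $O_{\mu_0}\succeq J$. All the matrices $O_\mu$ have the same kernel, so they are positive definite. They satisfy
$$\mu^2A'O_\mu A=O_\mu+C'C,\qquad\det Z_\mu=\mu^{2n_u}(\det A)^2.\tag{34}$$

Take $\mu_1=\mu_0\sqrt{1+1/n}$. Since $Z_{\mu_1}\succeq Z_{\mu_0}$, the eigenvalues of $Z_{\mu_0}^{-1}Z_{\mu_1}$ are at least one. By (34), their product is at most $e$. Hence $Z_{\mu_1}\preceq eZ_{\mu_0}$, and
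$$C_iO_{\mu_1}^{-1}C_i'\le e(1+\gamma^2)\le\frac{(d+1)^2}{np}.\tag{35}$$

Let $D(k)$ be the diameter, in the norm defined by $O_{\mu_1}$, of the $X_u$ component of $\Xi(k|k-1)$. Let $\xi$ be the difference of the $X_u$ components of two points of $\Xi(k|k)$. By (32) and (35),
$$|C_i\xi|\le\frac{D(k)}{\sqrt{np}}+c,$$
where $c$ is independent of time and of the measurements. Then (34) gives
$$\mu_1\|A\xi\|_{O_{\mu_1}}\le\sqrt{1+1/n}\;D(k)+c\sqrt p.$$
Consequently $D(k+1)\le D(k)/\mu_0+c'$ for another such constant $c'$, and the rule is bounding.

Finally, the lower bound in (17) and $d^*\ge1$ give
$$enp\big(1+(\gamma^*)^2\big)\le65e\,np^2(d^*)^2<\big(14p\sqrt n\,d^*\big)^2,$$
which proves the last assertion. ∎

## References

[1] M. Casini, A. Garulli, and A. Vicino, "Adaptive threshold selection for set membership state estimation with quantized measurements," *IEEE Trans. Automat. Control*, pp. 5736–5749, 2025. Numbering refers to the 2023 preprint, arXiv:2311.00611.

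[2] M. Casini, A. Garulli, and A. Vicino, "Set membership state estimation for discrete-time linear systems with binary sensor measurements," *Automatica*, vol. 159, 111396, 2024.

[3] W. S. Wong and R. W. Brockett, "Systems with finite communication bandwidth constraints, Part I: State estimation problems," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[4] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[5] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, 2007.

[6] A. S. Matveev and A. V. Savkin, "Multirate stabilization of linear multiple sensor systems via limited capacity communication channels," *SIAM J. Control Optim.*, vol. 44, 2005.

[7] A. P. Johnston and S. Yüksel, "Stochastic stabilization of partially observed and multi-sensor systems driven by Gaussian noise under fixed-rate information constraints," arXiv:1209.4365, 2012.

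[8] S. Li, T. Tanaka, and H. Kim, "Rate lower bounds for multi-sensor networked control and their application to decoder side information," arXiv:2607.04172, 2026.

[9] N. Elia, "Remote stabilization over fading channels," *Systems Control Lett.*, vol. 54, 2005.

[10] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[11] F. J. Vargas, J. Chen, and E. I. Silva, "Necessary and sufficient conditions for mean square stabilization over MIMO SNR-constrained channels," *Proc. IEEE Conf. Decision and Control*, pp. 26–31, 2012.

[12] S. Jin, J. Li, S. Hara, and W. Chen, "Linear coding of LTI sources over vector Gaussian channels: A majorization approach," arXiv:2608.29511, 2026.

[13] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

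[14] A. Colesanti, "Brunn–Minkowski inequalities for variational functionals and related problems," *Adv. Math.*, vol. 194, 2005.

[15] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[16] S. Guo, E. X. Fang, and J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189, 2026.

[17] E. Ercan, "Vector balancing in convex order," arXiv:2609.38228, 2026.

[18] C. Durieu, E. Walter, and B. Polyak, "Multi-input multi-output ellipsoidal state bounding," *J. Optim. Theory Appl.*, vol. 111, 2001.

[19] J. C. Willems, "Dissipative dynamical systems, Parts I and II," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[20] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.
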